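# From Strong Junction Trees to Balanced Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the backward pass that solves an influence diagram can be replaced by a computation on a balanced tree. For a strong junction tree with $n$ cliques of bounded size, the maximum expected utility can be maintained to within any fixed fraction of the utility range in polylogarithmic time per change of a table, with all decisions reoptimized. It can be computed to $b$ binary digits by $n$ processors in time $b\cdot\mathrm{polylog}\,n$. Approximation is essential: exact evaluation is P-complete already for Markov decision processes with two states and two actions.

## 1 INTRODUCTION

Jensen, Jensen, and Dittmer (1994) showed how to compile an influence diagram into a strong junction tree and solve it by one collect pass. This gave decision problems part of the machinery that junction trees had given belief networks. Their absorption operation is asymmetric, however. They remarked on a symmetric version, and left a distribute operation for probabilities as work in progress.

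In a belief network, a path of cliques of any length acts as a single small matrix. That is why messages can be sent in either direction, why a table can be changed in logarithmic time (Delcher et al., 1996), and why inference can be done in logarithmic parallel time (Pennock, 1998). The same holds for an influence diagram whose policies are frozen. It fails when decisions must be reoptimized, because a path then acts as a piecewise linear map that can have exponentially many pieces. Later architectures reduce the cliques (Pralet et al., 2006) or supply derivatives (Shachter and Bhattacharjya, 2010), but they still work through the decisions one at a time.

Papadimitriou and Tsitsiklis (1987) proved that Markov decision processes are P-complete when the number of states is unbounded, and that deterministic ones can be solved quickly in parallel. Särkkä and García-Fernández (2023) parallelize deterministic and linear quadratic control over time. For stochastic problems with few states, one can round the messages, as in the approximation scheme of Mauá et al. (2012). But the usual analysis lets rounding errors add up over the $n$ cliques, so the tables have a size polynomial in $n$. Updating them costs more than a new collect pass.

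We show that errors need not add up in this way. For cliques with a bounded number of states, we obtain three results.

1. After almost linear preprocessing, any probability or utility table can be replaced, and the new maximum expected utility approximated, in polylogarithmic time (Theorem 1). This gives a distribute operation in which all decisions are reoptimized.
2. With $n$ processors, $b$ digits of the maximum expected utility can be computed in time $b\cdot\mathrm{polylog}\,n$ (Theorem 2).
3. Exact evaluation is P-complete with two states. The dependence on $b$ is unavoidable, and an exact distribute operation needs quadratically many operations (Theorem 3).

Thus the sequential work in backward induction is governed by the number of digits required, and only polylogarithmically by the number of decisions. We know of no earlier algorithm with the bounds in (1) or (2), even for a chain and a fixed accuracy.

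Our main lemma extends a phenomenon discovered for read-once branching programs by Brody and Verbin (2010) and sharpened by Steinberger (2013): programs of bounded width can amplify a bias only polylogarithmically. The quantity we bound is akin to the weight of Braverman et al. (2014). We need it for arbitrary transition probabilities, with costs and relative errors, and give a direct proof. We also use geometric pruning as in Mauá et al. (2012), the heavy paths of Sleator and Tarjan (1983), and the scaling of reduced costs familiar from shortest paths (Gabow, 1985; Klein and Subramanian, 1997).

## 2 INFLUENCE DIAGRAMS

We use the model of Jensen et al. (1994). Each chance variable has a conditional probability table, and decision variables have no parents. A partial order $\prec$ records when decisions are made and chance variables are revealed, and nothing is forgotten. No directed path may lead from a decision to a variable that precedes it. The utility is a sum of tables.

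Let $R$ be the sum of the ranges (maximum minus minimum) of the utility tables. We replace each utility table $\psi$ by the *cost* table $\max\psi-\psi$. Up to a known constant, the problem is then to minimize an expected cost lying in $[0,R]$.

### 2.1 THE COLLECT PASS

Fix a strong triangulation, that is, an elimination order for the moral graph whose reverse extends $\prec$. Let $S_X$ be the set of neighbors of $X$ when $X$ is eliminated. The *clique* of $X$ is $S_X\cup\{X\}$, and the *parent* of $X$ is the first member of $S_X$ to be eliminated. This gives a strong junction tree in which nonmaximal cliques are kept. Each table is assigned to the first of its variables to be eliminated.

We may insert nodes that eliminate nothing, regarding them as chance variables with one state. In this way we arrange that there is one root, with an empty separator, and that each node has at most two children and at most one table of each kind. The size of the tree remains linear in the number of variables and tables.

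Throughout, $s$ bounds the number of joint states of a clique, and $n\ge\max(s,3)$ bounds the number of nodes.

Let $\phi_X$ and $\psi_X$ be the probability and cost tables at $X$, with defaults $1$ and $0$. Node $X$ sends its parent two functions on the states of $S_X$:

$$
\mu_X=\mathsf M_X\,\phi_X^*,\qquad
\nu_X=\mathsf M_X\,\phi_X^*\Big(\psi_X+\sum_Y\frac{\nu_Y}{\mu_Y}\Big),\qquad
\text{where }\ \phi^*_X=\phi_X\prod_Y\mu_Y. \tag{1}
$$

Here $Y$ ranges over the children of $X$, and $0/0=0$. The operator $\mathsf M_X$ sums over a chance variable and minimizes over a decision.

We use two facts from Jensen et al. (1994, Lemma 1 and Theorem 1). At the root, $\mu=1$ and $\nu$ is the least expected cost. If $X$ is a decision, then $\phi_X^*$ does not depend on $X$.

To see the second fact in our setting, note that just before $X$ is eliminated, the product of the remaining probability factors is a distribution of variables that do not descend from $X$. It is therefore independent of $X$, and $\phi_X^*$ is its only factor that could involve $X$. For positive tables we cancel the other factors, and the general case follows by continuity.

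### 2.2 NORMALIZED FORM

Call a state $x$ of $S_X$ *possible* if $\mu_X(x)>0$, and put $d_X=\nu_X/\mu_X$. On possible states, (1) takes the form

$$
d_X(x)=\min_a\Big(c_X(x,a)+\sum_Y p_Y(x,a)\cdot d_Y\Big). \tag{2}
$$

We call $a$ a *move*. It has a cost $c_X(x,a)\ge 0$ and, for each child $Y$, a probability vector $p_Y(x,a)$ on the possible states of $S_Y$. A decision has one move for each alternative. A chance variable has a single move, which draws $X$ from $\phi_X^*/\mu_X$ and costs the expectation of $\psi_X$. The largest costs at the nodes sum to at most $R$. A policy is a choice of one move at each state of each node.

We count arithmetic operations and comparisons on real numbers, and parallel algorithms use a shared memory. The tree and its decomposition in Section 4.2 depend only on the graph, and we regard them as part of the compilation.

## 3 THE VARIATION OF A MARKOV CHAIN

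Consider a Markov chain $\xi_0,\dots,\xi_k$ with $k\le n$, a fixed initial state, and transition matrices $P_t$. Each layer has at most $s$ states. In a *killed* chain, rows of $P_t$ may sum to less than one. The missing mass goes to an absorbing cemetery, which is not counted as a state.

All functions $f=(f_0,\dots,f_k)$ on the layers are assumed to vanish on the last layer and in the cemetery. The *drift* of $f$ is $r_t=f_t-P_tf_{t+1}$, so that $f_t(x)$ is the expected sum of the drifts from time $t$ on. We call $f$ *excessive* if its drift is nonnegative at every state. Its *variation* is

$$
\operatorname{var}(f)=\mathrm E\sum_{t<k}\big|f_{t+1}(\xi_{t+1})-f_t(\xi_t)\big|.
$$

Without a bound on the number of states, a bounded martingale can have variation of order $\sqrt n$. With such a bound it cannot.

**Lemma 1** *Let $B_s=(34\ln n)^{s-1}$.*

*(a) In a chain without killing, every excessive function with values in $[0,1]$ has variation at most $B_s$.*

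*(b) In a killed chain, for every function $f$ with drift $r$ and every $0<\eta\le1$,*

$$
\operatorname{var}(f)\le\big(3+2B_s\ln(n/\eta)\big)\Big(\mathrm E\sum_t|r_t(\xi_t)|+\eta\sum_{t,x}|r_t(x)|\Big).
$$

*Proof:* For $s=1$ an excessive function is nonincreasing, so (a) holds. We show that (a) implies (b) for the same $s$, and that (b) for $s-1$ implies (a) for $s$.

*From (a) to (b).* For a state $y$ in a layer $T<k$, let $h_t(x)=\Pr(\xi_T=y\mid\xi_t=x)$ for $t\le T$, and let $h_t=0$ for $t>T$. Then $f$ is the sum of these functions with coefficients $r_T(y)$. Since variation is a seminorm, it suffices to prove

$$
\operatorname{var}(h)\le\big(3+2B_s\ln(n/\eta)\big)(\pi+\eta),\qquad\text{where }\pi=\Pr(\xi_T=y). \tag{3}
$$

We may assume $\pi>0$. Write $H_t=h_t(\xi_t)$. The step from $T$ to $T+1$ contributes $\pi$ to the variation. Up to time $T$ the sequence $H_t$ is a martingale, so the earlier steps contribute $2\sum_{t<T}\mathrm E(H_{t+1}-H_t)^+$.

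On the event $H_t<\pi/n$, the expected positive increment is at most $\mathrm E[H_{t+1};H_t<\pi/n]\le\pi/n$. These events contribute at most $2\pi$ in total.

For the other steps, put $\Lambda=\ln(n/\pi)$ and $F=\min(\ln(1/h),\Lambda)$. If $H_{t+1}>H_t\ge\pi/n$, then

$$
H_{t+1}-H_t\le H_{t+1}\ln(H_{t+1}/H_t)=H_{t+1}\,\big|F_{t+1}(\xi_{t+1})-F_t(\xi_t)\big|.
$$

Now condition the chain on $\xi_T=y$. This gives a chain without killing on the states where $h>0$, with transition probabilities $P_t(x,x')h_{t+1}(x')/h_t(x)$. The sum over $t<T$ of the expectations of the right-hand side above is $\pi$ times the variation of $F$ in the conditioned chain.

In that chain, the conditional expectation of $1/h_{t+1}$ is at most $1/h_t$. Since $F$ is a concave nondecreasing function of $1/h$, Jensen's inequality shows that $F$ is excessive. It takes values in $[0,\Lambda]$ and vanishes at $y$, so by (a) its variation is at most $B_s\Lambda$. Altogether,

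$$
\operatorname{var}(h)\le 3\pi+2B_s\,\pi\ln(n/\pi).
$$

Finally, $\pi\ln(n/\pi)\le\pi\ln(n/\eta)+\eta$ and $\ln(n/\eta)\ge1$. This gives (3).

*From (b) for $s-1$ to (a) for $s$.* Let $f$ be excessive with values in $[0,1]$. Let $m_t$ be the minimum of $f_t$, attained at a state $z_t$. The sequence $m_t$ is nonincreasing. Put $g=f-m$, so that $\operatorname{var}(f)\le1+\operatorname{var}(g)$. The drift $r$ of $g$ is the drift of $f$ minus $m_t-m_{t+1}$. Hence

$$
|r_t(x)|\le1,\qquad \mathrm E\sum_t|r_t(\xi_t)|\le2.
$$

Since $g\ge0$ and $g_t(z_t)=0$, a step out of $z_t$ has expected absolute increment exactly $|r_t(z_t)|$. All other steps belong to excursions away from the states $z_t$, of which there are at most $n$.

Given its starting time and state, an excursion is a killed chain with at most $s-1$ states per layer, the states $z_t$ serving as the cemetery. In this chain $g$ still has drift $r$. Apply (b) to each excursion with $\eta=n^{-3}$, and write $V=3+8B_{s-1}\ln n$. Summing gives

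$$
\operatorname{var}(g)\le V\Big(\mathrm E\sum_t|r_t(\xi_t)|+n\cdot\eta\cdot sn\Big)\le3V.
$$

Thus $\operatorname{var}(f)\le10+24B_{s-1}\ln n\le B_s$. ∎

## 4 BALANCING THE JUNCTION TREE

### 4.1 STAGES

A *stage* $G$ between two layers assigns to each state $x$ of the first layer a finite nonempty set of *rows* $(c,p)$. Here $c\ge0$ is a cost and $p$ is a probability vector on the second layer. The stage acts on vectors by

$$
(Gw)(x)=\min_{(c,p)}\,(c+p\cdot w).
$$

The composition $GH$ is again a stage. Its rows at $x$ are obtained by choosing a row $(c,p)$ of $G$ at $x$ and a row $(c_y,p_y)$ of $H$ at each $y$, and forming

$$
\Big(c+\sum_y p(y)c_y,\ \sum_y p(y)p_y\Big).
$$

If both stages have at most $K$ rows per state, then $GH$ has at most $K^{s+1}$.

Fix $\delta,\gamma\in(0,1)$ and put $W=(34\ln(n/\gamma))^s$. This bounds the factor in Lemma 1(b) for $\eta=\gamma$. We say that $G'$ *covers* $G$ if, for every state and every row $(c,p)$ of $G$ at that state, $G'$ has a row $(c',p')$ there with

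$$
|c'-c|\le\delta c+\gamma R,\qquad |p'(y)-p(y)|\le\delta p(y)+\gamma\quad\text{for all }y.
$$

**Lemma 2** *Let $G'_t$ cover $G_t$ for $0\le t<k\le n$. Assume that all costs lie in $[0,R]$ and that $\delta W\le1/2$. Then*

$$
G'_0\cdots G'_{k-1}0\ \le\ (1+4\delta W)\,G_0\cdots G_{k-1}0+5n^3\gamma R.
$$

*Proof:* At each state of each layer, choose a row that is optimal for the sequence $G_t$, and a row of $G_t'$ that covers it. This defines two Markov chains with costs, $(P,c)$ and $(P',c')$. Let $v$ and $v'$ be their expected costs to go, both in $[0,nR]$. Fix the initial state and take all expectations under $P$.

Under $P$, the function $v'$ has drift $c+e$, where

$$
e_t=c'_t-c_t+(P'_t-P_t)v'_{t+1}.
$$

Hence $v'_0-v_0\le\Delta$, where $\Delta=\mathrm E\sum_t|e_t(\xi_t)|$. The rows of $P'_t-P_t$ sum to zero, so

$$
|e_t(x)|\le\delta c_t(x)+\gamma R+\sum_y\big(\delta P_t(x,y)+\gamma\big)\,\big|v'_{t+1}(y)-v'_t(x)\big|.
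$$

Summing over time gives

$$
\Delta\le\delta v_0+\delta\operatorname{var}(v')+2n^3\gamma R.
$$

The drift of $v'$ is at most $nR$ in absolute value, so Lemma 1(b) gives

$$
\operatorname{var}(v')\le W(v_0+\Delta+n^3\gamma R).
$$

As $\delta W\le1/2$ and $W\ge1$, these inequalities imply $\Delta\le4\delta Wv_0+5n^3\gamma R$. The left-hand side in the lemma is at most $v'_0$. ∎

### 4.2 SUMMARIES

Consider any system of the form (2), with nonnegative costs whose maxima at the nodes sum to at most $R$. At each node, call a child with a largest subtree *heavy* and the other child *light*. The heavy edges divide the tree into *heavy paths*. Put $\ell=\lceil\log_2n\rceil+1$. A route from the root to a leaf meets at most $\ell$ heavy paths.

Halve each heavy path recursively into *blocks*. The blocks of a path form a binary tree of height less than $\ell$.

We compute approximations $w_X$ to $d_X$, treating each path after the paths that hang from it. Let $X$ have heavy child $Y$ and light child $Z$, where a missing child has one state and value $0$. The stage $G_X$ has, for each move $a$ at $x$, the row

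$$
\big(c_X(x,a)+p_Z(x,a)\cdot w_Z,\ \ p_Y(x,a)\big).
$$

Each block $B$ receives a stage $G_B$, its *summary*. For a single node this is $G_X$. If $B$ has upper half $B'$ and lower half $B''$, then $G_B$ is a *reduction* of $G_{B'}G_{B''}$. This is a stage with few rows, each of which has the cost of some row of $G_{B'}G_{B''}$. Two reductions are given in Section 5.

The part of the path from $X$ downward is a union of at most $\ell$ maximal blocks. We obtain $w_X$ by applying their summaries to $0$, from the bottom up.

By induction, the costs in a summary are bounded by the sum of the largest costs in its block and in the light subtrees of that block. In particular, they lie in $[0,R]$.

**Lemma 3** *Let $\varepsilon,\tau\in(0,1)$, and take $\gamma=\tau/(10n^5)$ and $\delta=\varepsilon/(8W\ell^2)$.*

*(a) If every reduction covers the composition it replaces, then $w_X\le(1+\varepsilon)d_X+\tau R$ for all $X$.*

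*(b) If every reduction is covered by the composition it replaces, then $d_X\le(1+\varepsilon)w_X+\tau R$ for all $X$.*

*Proof:* We prove (a). Put $\alpha=4\delta W=\varepsilon/(2\ell^2)$ and $\beta=5n^3\gamma R$. Let $\bar d_X$ be the result of applying to $0$ the unreduced stages of the nodes from $X$ to the end of its path.

For each $j$, partition this part of the path into maximal blocks of height at most $j$, and consider their summaries. In passing from $j$ to $j+1$, we compose some adjacent pairs of stages, which leaves the value unchanged. We then replace these compositions by their reductions, all at once. Lemma 2 applies to each such passage, so

$$
w_X\le(1+\alpha)^\ell(\bar d_X+\ell\beta). \tag{4}
$$

Suppose that $h$ heavy paths meet the subtree of $X$, and that a downward route from $X$ meets at most $j$ of them. We claim that

$$
w_X\le(1+\alpha)^{\ell j}(d_X+h\ell\beta).
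$$

The vectors $\bar d_X$ and $d_X$ are given by the same recursion, with $w_Z$ and $d_Z$ respectively at the light children. Under any policy, each light child contributes an average of the entries of its vector. By induction on $j$, therefore,

$$
\bar d_X\le(1+\alpha)^{\ell(j-1)}\big(d_X+(h-1)\ell\beta\big),
$$

and (4) proves the claim. Finally, $(1+\alpha)^{\ell^2}\le1+\varepsilon$ and $2n\ell\beta\le\tau R$.

For (b), reverse the roles of the two sequences in each use of Lemma 2. This gives $\bar d_X\le(1+\alpha)^\ell(w_X+\ell\beta)$. The same induction gives $d_X\le(1+\alpha)^{\ell(j-1)}(\bar d_X+(h-1)\ell\beta)$, and the conclusion follows as before. ∎

The point of the lemma is that $1/\delta$ is only polylogarithmic in $n$. The parameter $\gamma$ is polynomially small, but it will enter the size of a summary only through its logarithm.

## 5 USING THE BALANCED TREE FOR COMPUTATIONS

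### 5.1 CHANGING A TABLE

**Theorem 1** *For every $\varepsilon\in(0,1)$ there is a data structure that reports the maximum expected utility with error at most $\varepsilon R$ and has the following bounds, where $Q=(\varepsilon^{-1}\log n)^{O(s^3)}$.*

*(a) It can be built with $nQ$ operations, or by $n$ processors in time $Q$.*

*(b) It can be updated with $Q$ operations when one probability table, one utility table, or the nonempty set of permitted alternatives of one decision is replaced.*

*The error bound refers to the current tables and holds after any number of updates.*

*Proof:* The probabilities in (2) are not local: changing one table can alter $\mu_X$ at every ancestor. We therefore store the rows in undivided form.

A *weighted row* is a pair $(m,u)$ of nonnegative vectors on the next layer. Let $X$ have heavy child $Y$ and light child $Z$, and write $\tilde\nu_Z=\mu_Zw_Z$. A missing child has $\mu=1$ and $\tilde\nu=0$. Let $x$ be a state of $S_X$ and $a$ a value of $X$. The pair $(x,a)$ determines a state $y$ of $S_Y$, and we form the weighted row that is zero except for

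$$
m(y)=\phi_X\mu_Z,\qquad u(y)=\phi_X(\psi_X\mu_Z+\tilde\nu_Z),
$$

evaluated at $(x,a)$. For a decision, these are the rows at $x$, one for each permitted $a$. For a chance variable, their sum is the only row at $x$.

Weighted stages are composed by choosing a row $(m,u)$ at $x$ and a row $(m_y,u_y)$ at each $y$, and forming

$$
\Big(\sum_y m(y)m_y,\ \ \sum_y\big(u(y)m_y+m(y)u_y\big)\Big).
$$

Our reduction will only discard rows. Let $\mu$ and $\mu'$ be the probability messages at the upper and lower ends of a block. Then every row at $x$ that arises for this block satisfies

$$
m\cdot\mu'=\mu(x),\qquad u\le Rm. \tag{5}
$$

For a single node, the equality follows from (1), using that $\phi_X^*$ does not depend on a decision $X$. It is preserved by composition. The inequality follows by induction, with $R$ replaced by the sum of the largest costs in the block and its light subtrees.

For the analysis, we *normalize* a weighted row at a possible state $x$ by setting

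$$
c=\frac{u\cdot\mu'}{\mu(x)},\qquad p(y)=\frac{m(y)\mu'(y)}{\mu(x)}.
$$

This turns the weighted stage of $X$ into $G_X$. It also commutes with composition, since impossible intermediate states contribute nothing by (5).

The reduction is as follows. Fix $x$ and one of the at most $2s$ coordinates of a weighted row. Let $M$ be the largest value of this coordinate among the rows at $x$. Divide $[0,M]$ into $[0,\gamma M/s]$ and successive intervals whose endpoints have ratio at most $1+\delta$. Among rows that lie in the same interval in every coordinate, keep just one.

Normalization multiplies each coordinate by a factor common to all rows at $x$. By (5), the scaled coordinates of $m$ are at most $1$, and those of $u$ are at most $R$. So the reduction covers the composition after normalization, although it was chosen without knowing $\mu'$.

Use the parameters of Lemma 3, with $\varepsilon/2$ in the roles of both $\varepsilon$ and $\tau$. Discarding rows cannot decrease a minimum. At the root we therefore have

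$$
d\le w\le(1+\varepsilon/2)\,d+\varepsilon R/2\le d+\varepsilon R.
$$

The algorithm itself needs no division by messages. At the top $X$ of a path, the lower layer of the whole path has a single state. Any row at $x$ then gives $\mu_X(x)=m$ exactly, and $\tilde\nu_X(x)$ is the least $u$.

Each coordinate has $O(\delta^{-1}\log(s/\gamma))=(\varepsilon^{-1}\log n)^{O(s)}$ intervals. A summary thus has $(\varepsilon^{-1}\log n)^{O(s^2)}$ rows, and one composition and reduction takes $(\varepsilon^{-1}\log n)^{O(s^3)}$ operations. There are fewer than $2n$ summaries, and they can be computed in $\ell^2$ parallel rounds. This proves (a).

A weighted summary depends only on the tables in its block and in the light subtrees of that block. A change at one node therefore affects at most $\ell$ summaries on each of at most $\ell$ paths. Recomputing these gives exactly the structure that would be built from scratch. This proves (b). ∎

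In particular, suppose that an alternative is proposed for every table. By making and undoing each change, we obtain all the reoptimized values in $nQ$ operations.

### 5.2 HIGH PRECISION

The cost in Theorem 1 is polynomial in $1/\varepsilon$. To obtain many digits, we use a reduction that errs on the other side. Its output can be subtracted from the problem, leaving a problem of the same kind at half the scale.

**Theorem 2** *For every $b\ge1$, $n$ processors can compute the maximum expected utility, and all entries of all vectors $d_X$, with error at most $2^{-b}R$ in time $b\,(\log n)^{O(s^3)}$. A policy that loses at most $2^{-b}R$ can be found within the same bound.*

*Proof:* First compute every $\mu_X$. By (5), the construction of Section 5.1 gives these exactly, even if just one row is kept at each state. We then have the system (2).

*The reduction.* For each row $(c,p)$ at a state, choose a *pivot* $y^*$ with $p(y^*)\ge1/s$. Use the grid consisting of $0$ and the numbers $(\gamma/s)(1+\delta/(2s))^j$ for $j\ge0$. For each $y\ne y^*$, record a grid interval containing $p(y)$. The pivot and these intervals define the *cell* of the row.

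For each occupied cell, take a row $(c,p)$ of least cost in it. Output the rows $(c,\tilde p)$, where $\tilde p$ ranges over the at most $2^{s-1}$ corners of the cell, and $\tilde p(y^*)$ is chosen to make the entries sum to one.

With the parameters of Lemma 3, the pivot entry changes by at most $\delta/(2s)+\gamma\le1/(2s)$. Thus $\tilde p$ is a probability vector, and $\tilde p(y^*)\ge1/(2s)$. For $y\ne y^*$, the numbers $p(y)$ and $\tilde p(y)$ lie in the same interval. In all coordinates, including the pivot, we obtain

$$
|p(y)-\tilde p(y)|\le\delta\tilde p(y)+\gamma.
$$

So the reduction is covered by the composition it replaces.

Moreover, the probability vector of every original row is a convex combination of the corners of its cell, and its cost is at least the cost given to those corners. Hence, for every vector $v$,

$$
G_Bv\le G_{B'}G_{B''}v. \tag{6}
$$

*The computed vectors satisfy the inequalities of (2).* For a block $B$, write $w_{B+}$ for the vector at the node following $B$, or $0$ at the end of the path. We claim that $w_X\le G_Bw_{B+}$ for every block $B$ that begins at $X$.

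For the largest such block, equality holds by definition. Suppose the claim holds for $B$, with halves $B'$ and $B''$. The block $B''$ is the largest one beginning at its first node, so $w_{B'+}=G_{B''}w_{B+}$. By (6),

$$
w_X\le G_{B'}G_{B''}w_{B+}=G_{B'}w_{B'+}.
$$

This proves the claim. Applied to the block consisting of $X$ alone, it says that all the *reduced costs*

$$
c'_X(x,a)=c_X(x,a)+\sum_Yp_Y(x,a)\cdot w_Y-w_X(x)
$$

are nonnegative. With these costs, the solution of (2) is $d-w$. In particular, $w\le d$.

*Halving the scale.* Suppose that all entries of all $d_X$ are at most $M$. Initially this holds with $M=R$.

Replace every cost larger than $M$ by $M$. By induction from the leaves, this changes no $d_X$, because a capped move still costs at least $M$. The largest costs now sum to at most $nM$. Apply Lemma 3(b) with $nM$ in place of $R$, and with $\varepsilon=1/4$ and $\tau=1/(4n)$. It gives

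$$
0\le d_X-w_X\le w_X/4+M/4\le M/2.
$$

Pass to the reduced costs and repeat with $M/2$. After $b$ rounds, the sum of the computed vectors underestimates the original $d_X$ by at most $2^{-b}R$. As in Theorem 1, each round takes time $(\log n)^{O(s^3)}$.

Finally, suppose all vectors are underestimated by at most $\theta$, and choose at each state a move that is best according to the estimates. Each such move is within $2\theta$ of the minimum in (2). By induction from the leaves, the policy loses at most $2n\theta$. So $\lceil\log_2(2n)\rceil$ further rounds suffice. ∎

Slightly noisy utilities can even be handled exactly.

**Corollary 1** *Suppose that each decision has a utility table over its own alternatives. Add to each entry of these tables an independent random number, uniform on $[0,\sigma R]$, where $R>0$ and $0<\sigma\le1$. With probability at least $1-1/n$, $n$ processors find an optimal policy for the perturbed diagram, and its exact value, in time $\log(n/\sigma)\,(\log n)^{O(s^3)}$.*

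*Proof:* Consider two alternatives of a decision at one state. Given all other noise, the difference between their values in (2) is uniform on an interval of length $\sigma R$. It is at most $2\theta$ in absolute value with probability at most $4\theta/(\sigma R)$. There are at most $n^3$ such comparisons.

Take $\theta=\sigma R/(4n^4)$. With probability at least $1-1/n$, all the differences exceed $2\theta$, and Theorem 2 with $b=O(\log(n/\sigma))$ identifies the optimal moves. Once the moves are fixed, every stage has one row per state, and the stages can be composed without reduction. ∎

## 6 LIMITS OF EXACT COMPUTATION

We now show that the preceding results cannot be made exact in general. One family of diagrams suffices. It uses repeated folding of an interval, a device known from approximations of the parabola by neural networks (Yarotsky, 2017).

Let $a_1,\dots,a_k$ be positive numbers with $a_{i+1}\le a_i/2$, let $a_{k+1}=0$, and let $z$ be real. The variables, in temporal order, are

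$$
X_k,\ D_k,\ X_{k-1},\ \dots,\ D_1,\ X_0.
$$

All take the values $\pm1$, and each $X_i$ is observed before $D_i$. The variable $X_k$ is uniform, and the table of $X_{i-1}$ is determined by

$$
\mathrm E[X_{i-1}\mid X_i,D_i]=\Big(\frac12+\frac{a_{i+1}}{a_i}X_i\Big)D_i.
$$

The factor in parentheses lies in $[0,1]$. The utilities are $a_1zX_0$ and $-a_ia_{i+1}X_i$ for $1\le i\le k$. This is a finite-horizon Markov decision process with two states and two actions, and its cliques have eight states.

**Lemma 4** *Let $A$ be the set of sums $\pm a_1\pm\dots\pm a_k$. The maximum expected utility is*

$$
\frac14\Big(z^2+\sum_ia_i^2-\operatorname{dist}(z,A)^2\Big).
$$

*Proof:* Put $z_0=z$ and $z_i=|z_{i-1}|-a_i$. We claim that the optimal utility from $X_i=x$ onward is $C_i+xa_{i+1}z_i$, where $C_0=0$ and $C_i=C_{i-1}+a_i|z_{i-1}|/2$. This is clear for $i=0$. For $i\ge1$, the best choice of $D_i$ is the sign of $z_{i-1}$, which gives

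$$
C_{i-1}+\Big(\frac12+\frac{a_{i+1}}{a_i}x\Big)a_i|z_{i-1}|-a_ia_{i+1}x=C_i+xa_{i+1}z_i.
$$

The maximum expected utility is therefore $C_k$. Since $2a_i|z_{i-1}|=z_{i-1}^2-z_i^2+a_i^2$, the sum defining $C_k$ telescopes to $(z^2+\sum_ia_i^2-z_k^2)/4$.

Let $A_i$ be the set of sums $\sum_{j>i}\pm a_j$. It is contained in $(-a_i,a_i)$, so $A_{i-1}$ consists of the positive set $a_i+A_i$ and its mirror image. Hence $\operatorname{dist}(z_{i-1},A_{i-1})=\operatorname{dist}(z_i,A_i)$, and $|z_k|=\operatorname{dist}(z,A)$. ∎

In an *arithmetic parallel algorithm*, each processor performs one arithmetic operation or comparison per step, and control depends on the input only through comparisons. We call the algorithm *linear* if it never multiplies two quantities computed arithmetically from the utilities, and never divides by such a quantity. The collect pass and the algorithm of Theorem 2 are linear.

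**Theorem 3** *The following hold for diagrams whose cliques have at most eight states.*

*(a) Given rational tables and a rational threshold, it is P-complete under logarithmic space reductions to decide whether the maximum expected utility reaches the threshold, already for a Markov decision process with two states and two actions.*

*(b) Suppose an arithmetic parallel algorithm with $N$ processors achieves error $2^{-b}R$ in $T$ steps on all diagrams with $O(b)$ variables. Then $T(T+\log N)=\Omega(b)$. If it is linear, then $T=\Omega(b/\log(2N))$.*

*(c) Given a diagram of size $O(k)$ and an alternative for each of $k$ utility tables, computing the $k$ exact values obtained by making one replacement at a time requires $\Omega(k^2)$ operations in an algebraic computation tree.*

*Proof:* (a) Backward induction takes polynomial time. For hardness, Lemma 4 shows that the value reaches $(z^2+\sum_ia_i^2)/4$ exactly when $z\in A$. With $z=2K-\sum_ia_i$, this says that some subset of the $a_i$ has sum $K$.

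This is a superincreasing knapsack problem, which Karloff and Ruzzo (1989) showed to be P-complete. We need successive ratios of at least two, so we give a reduction. It starts from the evaluation of a topologically ordered circuit of binary NAND gates $1,\dots,m$, with output gate $m$ (see Greenlaw et al., 1995).

Work in base $8$. Give gate $g$ the digit of weight $8^{m+1-g}$, and reserve the units digit for the output. Gate $g$ has two items:

- The first has a $2$ in the digit of $g$, and a $1$ in the digit of $h$ for each wire from $g$ to $h$. If $g=m$, it also has a $1$ in the units digit.
- The second is $8^{m+1-g}$.

The first item lies between two and three times the second. So, in the order listed, each item is at most half its predecessor. In the target $K$, the digit of $g$ is $3$ minus the number of inputs of $g$ that are the constant $1$, and the units digit is $1$.

No carries can occur, since every digit sum is at most $5$. Let $\alpha_g,\beta_g\in\{0,1\}$ indicate whether the two items of $g$ are chosen. Reading $\alpha_h$ as the value of gate $h$, the digit of $g$ requires

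$$
2\alpha_g+\beta_g+(\text{sum of the two inputs of }g)=3.
$$

This has a unique solution, in which $\alpha_g$ is the NAND of the inputs. The units digit requires $\alpha_m=1$. Thus $K$ is a subset sum exactly when the circuit outputs $1$. All the tables can be computed in logarithmic space.

(b) We count degrees, in the manner of Mulmuley (1999). Take $a_i=2^{-i}$ with $k=\lfloor(b-4)/2\rfloor$, and let $z$ range over $[-1,1]$. Then $R<2$, and $A$ consists of the odd multiples of $2^{-k}$ in this interval. The permitted error is less than $4^{-k}/8$. By Lemma 4, the function

$$
\text{output}(z)-\frac14\Big(z^2+\sum_ia_i^2\Big)+\frac{4^{-k}}8
$$

must alternate in sign at the $2^{k+1}+1$ multiples of $2^{-k}$ in $[-1,1]$.

On an interval where all earlier comparisons have constant outcomes, every number computed within $T$ steps is a rational function of $z$ of degree at most $2^T$, without poles. Each step divides such an interval into at most $2N2^T+1$ intervals, counting single points. On each final interval, the displayed function can alternate at no more than $2^T+3$ points. Hence

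$$
2^{k+1}<(2N2^T+1)^T\,(2^T+3).
$$

For a linear algorithm, all the functions computed are affine in $z$, and the right-hand side becomes $4(2N+1)^T$. Both bounds follow.

(c) Take $a_i=2^{-i}$ and $z=0$. Append chance variables $Y_1,\dots,Y_k$, where $Y_1$ copies $X_0$ and $Y_{j+1}$ copies $Y_j$. Give each a zero utility table, and let its alternative table be $a_1z^{(j)}Y_j$.

By Lemma 4, the $k$ answers decide, with $O(k)$ further operations, whether $(z^{(1)},\dots,z^{(k)})\in A^k$. This set has $2^{k^2}$ isolated points. Ben-Or (1983) proved that deciding membership in a subset of $\mathbb R^k$ with $C$ connected components requires depth $\Omega(\log C-k)$ in an algebraic computation tree. The bound $\Omega(k^2)$ follows. ∎

## 7 CONCLUSION

We have shown that a strong junction tree with bounded cliques can be rebalanced, although its maximizations and summations cannot be interchanged. A path of any length is represented by a summary of polylogarithmic size, and summaries can be composed without knowing the message that will reach them. Influence diagrams thereby acquire approximate versions of the fast updates and parallel evaluation known for belief networks.

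For a fixed clique size, the results are close to tight. Among linear algorithms with polynomially many processors, the parallel time for $b\le n$ digits is $b$, up to polylogarithmic factors in $n$. For unrestricted arithmetic algorithms our lower bound is only of order $\sqrt b$, up to such factors, and we leave this gap open.

The upper bounds count operations on real numbers, and their exponent $O(s^3)$ is too large for the algorithms to be practical as stated. We do not know how far this exponent can be reduced.
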